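\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\HS}{\mathcal{L}_2^0}
\newcommand{\e}{\varepsilon}
\newcommand{\oX}{\overline X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Proof of a Corrected Verification Theorem\\ for Controlled Stochastic Evolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and L\"u stated a verification theorem, in terms of parabolic superdifferentials of the value function, for stochastic evolution equations with controlled drift and diffusion. We show that the statement is false, even after a sign in the Hamiltonian is corrected. We then give a short proof of it, with the correct sign, under one added hypothesis: a one-sided quadratic bound along the trajectory, which follows from semiconcavity of the value function. The proof needs no test functions, It\^o formula or regular conditional probabilities. Under the original hypotheses with the correct sign, it also leads to a necessary and sufficient condition for optimality, and this condition is automatic when the diffusion is not controlled.
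\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93E20.

\medskip

\noindent{\bf Key Words:} Verification theorem, stochastic evolution equation, superdifferential, semiconcavity

\section{Introduction}

Some notation is needed first. Fix $T>0$ and real separable Hilbert spaces $H$ and $\widetilde H$. A complete probability space $(\Omega,\cF,\mathbb P)$ carries a cylindrical Brownian motion $W$ on $\widetilde H$, whose augmented natural filtration is $\{\cF_t\}_{t\ge0}$. We abbreviate $\E(\cdot\,|\cF_t)$ to $\E_t$. The Hilbert--Schmidt operators from $\widetilde H$ to $H$ form the space $\HS$, and the bounded self-adjoint operators on $H$ form the space $\mathbb S(H)$. Norms and inner products carry no subscript when the space is clear, and $C$ stands for constants whose value is immaterial.

Adapted processes are always taken to be progressively measurable, and $L^q_\F(0,T;\mathcal X)$ consists of the $\mathcal X$-valued ones with $\E\int_0^T|\varphi|^qdt<\infty$. By $P\in L^2_{S,\F}(0,T;\mathbb S(H))$ we mean that $Px$ is progressively measurable for each $x\in H$ and that the operator norm $|P|$ lies in $L^2_\F(0,T;\R)$.

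Given $v\in C([0,T]\times H)$ and $(t,x)\in[0,T)\times H$, the right parabolic superdifferential $D^{1,2,+}_{t+,x}v(t,x)$ is the set of $(R,p,P)\in\R\times H\times\mathbb S(H)$ for which
\begin{equation}\label{jet}
v(t+s,x+z)\le v(t,x)+Rs+\ip pz+\tfrac12\ip{Pz}z+o(s+|z|^2)\quad\text{as } s\downarrow0,\ z\to0 .
\end{equation}

We turn to the control problem. Let $A$ generate a $C_0$-semigroup on $H$, let $U$ be a separable metric space, and let $\cU[t,T]$ be the set of $U$-valued adapted processes on $[t,T]$. For $u\in\cU[t,T]$ and $x\in H$, the state $X=X(\cdot\,;t,x,u)$ is the mild solution of
\begin{equation}\label{state}
\begin{cases}
dX(s)=\big(AX(s)+a(s,X(s),u(s))\big)ds+b(s,X(s),u(s))\,dW(s), & s\in(t,T],\\
X(t)=x,
\end{cases}
\end{equation}
and its cost is
\[
\cJ(t,x;u)=\E\Big(\int_t^Tf(s,X(s),u(s))\,ds+h(X(T))\Big).
\]
The data are subject to two assumptions.

\medskip

{\bf (S1)} {\it The maps $a:[0,T]\times H\times U\to H$ and $b:[0,T]\times H\times U\to\HS$ are Borel, continuous in $u$, and Lipschitz in $x$ uniformly in $(t,u)$. Moreover, $a(\cdot,0,\cdot)$ and $b(\cdot,0,\cdot)$ are bounded.}

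\smallskip

{\bf (S2)} {\it The function $f:[0,T]\times H\times U\to\R$ has the same properties, and $h:H\to\R$ is Lipschitz.}

\medskip

{\bf Problem $\boldsymbol{(S_\eta)}$.} Given $\eta\in H$, minimize $\cJ(0,\eta;u)$ over $u\in\cU[0,T]$.

\medskip

The value function is $V(t,x)=\inf_{u\in\cU[t,T]}\cJ(t,x;u)$, so that $V(T,\cdot)=h$. An \emph{admissible pair} $(\oX,\bar u)$ consists of a control $\bar u\in\cU[0,T]$ and its state $\oX=X(\cdot\,;0,\eta,\bar u)$. It is \emph{optimal} if $\cJ(0,\eta;\bar u)=V(0,\eta)$.

A verification theorem recognizes an optimal pair from the behavior of $V$ along it. For smooth $V$ this is an application of It\^o's formula (see \cite[Section 2.5]{FGS}). In finite dimensions, Zhou, Yong and Li \cite{ZYL} replaced the derivatives of $V$ by elements of the superdifferential; see also \cite[Chapter 5]{YZ}. Gozzi, \'Swi\k{e}ch and Zhou corrected the proof in \cite{GSZ1} and again in \cite{GSZ2}, where semiconcavity in $x$ and a one-sided Lipschitz condition in $t$ are assumed. In infinite dimensions, uncontrolled diffusions are treated by other methods, for example in \cite{FG}. For controlled diffusions, the superdifferential approach was extended by Stannat and Wessels \cite{SW} to semilinear SPDEs in a variational setting, which we do not consider, and by Chen and L\"u \cite{CL} to Problem $(S_\eta)$. The hypotheses of \cite{CL} are the following, up to a sign discussed below.

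\medskip

{\bf (H1)} {\it $A\oX\in L^2_\F(0,T;H)$, and there is a triple $(R,p,P)\in L^2_\F(0,T;\R)\times L^2_\F(0,T;H)\times L^2_{S,\F}(0,T;\mathbb S(H))$ with
\begin{gather}
(R(t),p(t),P(t))\in D^{1,2,+}_{t+,x}V(t,\oX(t))\quad\text{for a.e. }(t,\omega),\label{incl}\\
\E\int_0^T\Big(R(t)+\ip{p(t)}{A\oX(t)}+G\big(t,\oX(t),\bar u(t),p(t),P(t)\big)\Big)dt\le0,\label{ineq}
\end{gather}
where
\begin{equation}\label{G}
G(t,x,u,p,P)=\tfrac12\ip{Pb(t,x,u)}{b(t,x,u)}_{\HS}+\ip p{a(t,x,u)}+f(t,x,u).
\end{equation}}

{\bf (H2)} {\it For each $\delta\in(0,T)$ there is $C_\delta>0$ with
\[
|V(s,x)-V(t,x)|\le C_\delta(1+|x|^2)|s-t|\qquad\text{for } s,t\in[0,T-\delta),\ x\in H.
\]}

Theorem 1.1 of \cite{CL} asserts that (H1) and (H2) imply optimality. \emph{That statement is false, so we cannot prove it as printed.} There are two independent reasons.

First, \cite{CL} has $-f$ in \eqref{G}. This is a misprint: the last step of the proof there uses $+f$, and Example \ref{ex-sign} rules out $-f$. Second, the assertion fails even when $f=0$. For $dX=u\,dW$ with $U=[0,1]$, $h(x)=|x|$ and $\eta=0$, the control $\bar u\equiv1$ satisfies every hypothesis and is not optimal (Example \ref{ex-main}). The gap is in inequality (2.25) of \cite{CL}, in Step 3 of the proof. There a quadratic upper bound with a fixed constant $C_0$ is deduced from \eqref{incl}, although \eqref{incl} only provides a constant depending on $(t,\omega)$. We make such a bound a hypothesis, and allow the constant to be random and unbounded.

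\medskip

{\bf (H3)} {\it For each $\delta\in(0,T)$ there are $q>1$ and a nonnegative $\Lambda\in L^q_\F(0,T-\delta;\R)$ such that, for a.e. $(t,\omega)\in(0,T-\delta)\times\Omega$,
\[
V(t,\oX(t)+z)\le V(t,\oX(t))+\ip{p(t)}z+\Lambda(t)|z|^2\qquad\text{for all } z\in H.
\]}

\begin{theorem}\label{main}
Assume {\rm(S1)--(S2)} and $V\in C([0,T]\times H)$. Let $(\oX,\bar u)$ be an admissible pair of Problem $(S_\eta)$. If {\rm(H1)--(H3)} hold, then $(\oX,\bar u)$ is optimal.
\end{theorem}

\begin{remark}
Suppose that $V(t,\cdot)-C_0|\cdot|^2$ is concave for $t<T-\delta$, where $C_0\ge0$ may depend on $\delta$. Then \eqref{incl} implies (H3) with $\Lambda=C_0$. Indeed,
\[
\phi(z)=V(t,\oX(t)+z)-V(t,\oX(t))-\ip{p(t)}z-C_0|z|^2
\]
is concave and vanishes at $0$. Letting $s\downarrow0$ in \eqref{jet} gives $\phi(z)\le K|z|^2$ near $0$, with $K=K(t,\omega)$. Hence, for any $z$, $\phi(z)\le\phi(\lambda z)/\lambda\le K\lambda|z|^2\to0$ as $\lambda\downarrow0$. Conditions on the data that make $V$ semiconcave can be found in \cite[Section 3.2]{dFSW}. In the other direction, Example \ref{ex-main} shows that no exponent $q<1$ can be allowed in (H3).
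\end{remark}

The proof of Theorem \ref{main} keeps two ideas from \cite{ZYL,GSZ1,GSZ2}: one studies the difference quotients of $\E V(t,\oX(t))$, and one bounds them from above by time regularity and semiconcavity. The simplification is in the passage to the limit. The argument in \cite{CL}, modeled on \cite{GSZ1}, freezes $(t,\omega)$, builds a smooth test function there, and applies It\^o's formula under a regular conditional probability. It then treats four terms along successive subsequences, and returns to an integral inequality through Fatou's lemma and a lemma on Dini derivatives. We insert the increment of $\oX$ directly into \eqref{jet} and take a single limit in $L^1(dt\otimes\mathbb P)$, so none of these steps is needed.

The same argument identifies exactly what (H1) lacks. The next two results use neither (H2) nor (H3).

\begin{theorem}\label{exact}
Assume {\rm(S1)--(S2)} and $V\in C([0,T]\times H)$. An admissible pair satisfying {\rm(H1)} is optimal if and only if, for each $\delta\in(0,T)$, there is $k\in L^1_\F(0,T-\delta;\R)$ such that for every $\e\in(0,\delta)$,
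\begin{equation}\label{dom}
\E_tV(t+\e,\oX(t+\e))-V(t,\oX(t))\le\e k(t)\quad\text{a.s., for a.e. } t\in(0,T-\delta).
\end{equation}
\end{theorem}

Thus any added hypothesis that repairs the statement of \cite{CL} must imply \eqref{dom}. For uncontrolled diffusions, only the sign needs repair.

\begin{corollary}\label{uncontrolled}
Assume {\rm(S1)--(S2)} and $V\in C([0,T]\times H)$, and let $b$ be independent of $u$. Then every admissible pair satisfying {\rm(H1)} is optimal.
\end{corollary}

Theorem \ref{main} is proved in Section \ref{sec-main}, which does not depend on the later sections. Theorem \ref{exact} and Corollary \ref{uncontrolled} are proved in Section \ref{sec-exact}, and Section \ref{sec-ex} contains the counterexamples.

\section{Proof of the verification theorem}\label{sec-main}

We use two textbook facts about \eqref{state}; see \cite[Chapters 6 and 7]{DZ}. First, the Burkholder--Davis--Gundy and Gronwall inequalities give, for $m\ge2$ and $\cF_t$-measurable $\xi,\xi'\in L^m(\Omega;H)$,
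\begin{equation}\label{mom}
\E_t|X(s;t,\xi,u)|^m\le C_m(1+|\xi|^m),\qquad \E_t|X(s;t,\xi,u)-X(s;t,\xi',u)|^2\le C|\xi-\xi'|^2,
\end{equation}
uniformly in $t\le s\le T$ and $u$. Combining this with (S2) and taking the infimum over $u$, we get
\begin{equation}\label{lip}
|V(t,x)|\le C(1+|x|),\qquad |V(t,x)-V(t,y)|\le C|x-y|.
\end{equation}
Second, a mild solution is a weak solution: the integrated equation holds when tested against any $\zeta\in D(A^*)$, with $\ip{X}{A^*\zeta}$ in place of $\ip{AX}\zeta$. Since $D(A^*)$ is dense and $A\oX\in L^2_\F(0,T;H)$, it follows that
\[
\oX(t)=\eta+\int_0^t\beta(s)\,ds+\int_0^t\sigma(s)\,dW(s),\qquad
\beta=A\oX+a(\cdot,\oX,\bar u),\quad \sigma=b(\cdot,\oX,\bar u).
\]
We work with this continuous version of $\oX$. By \eqref{mom}, $\beta\in L^2_\F(0,T;H)$ and $\sup_t\E|\sigma(t)|^m<\infty$ for every $m<\infty$.

\begin{proof}[Proof of Theorem \ref{main}]
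Put
\[
Y(t)=V(t,\oX(t)),\qquad L=R+\ip p\beta+\tfrac12\ip{P\sigma}\sigma_{\HS}.
\]
The process $L$ is integrable on $(0,T)\times\Omega$. The process $Y$ has continuous paths and is bounded in $L^2(\Omega)$, so $\E Y$ is continuous on $[0,T]$. It suffices to prove that
\begin{equation}\label{goal}
\E Y(\tau)-Y(0)\le\E\int_0^\tau L\,dt\qquad\text{for }0<\tau<T.
\end{equation}
Indeed, letting $\tau\uparrow T$ and using \eqref{ineq}, we then obtain
\[
\cJ(0,\eta;\bar u)-V(0,\eta)\le\E\int_0^T\big(L(t)+f(t,\oX(t),\bar u(t))\big)dt\le0 .
\]

Write $\tau=T-2\delta$, and equip $Q=(0,\tau)\times\Omega$ with the measure $\mu=dt\otimes\mathbb P$. For $0<\e<\delta$, split $\oX(t+\e)-\oX(t)$ into
\[
D_\e(t)=\int_t^{t+\e}\beta(s)\,ds\qquad\text{and}\qquad M_\e(t)=\int_t^{t+\e}\sigma(s)\,dW(s).
\]
Lebesgue's differentiation theorem, the continuity of translations in $L^2$, and the Burkholder--Davis--Gundy inequality give
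\begin{equation}\label{incr}
\frac{D_\e}\e\to\beta\ \text{ a.e. and in }L^2(Q;H),\qquad
\sup_\e\Big\|\frac{|M_\e|^2}\e\Big\|_{L^m(Q)}<\infty\quad(1\le m<\infty).
\end{equation}
Define a remainder $r_\e$ on $Q$ by
\begin{equation}\label{rem}
Y(t+\e)-Y(t)=\e R+\ip p{D_\e+M_\e}+\tfrac12\ip{PM_\e}{M_\e}+\e r_\e ,
\end{equation}
where the right side is evaluated at $t$. The rest of the proof has three steps.

\medskip

{\bf Step 1}. \emph{The positive part $r_\e^+$ tends to $0$ in measure.}
At almost every point of $Q$, \eqref{incl} holds, $D_\e=O(\e)$, and $M_\e\to0$. At such a point, \eqref{jet} with $s=\e$ and $z=D_\e+M_\e$ yields
\[
\e r_\e\le\tfrac12\ip{PD_\e}{D_\e+2M_\e}+o\big(\e+|D_\e+M_\e|^2\big)=o\big(\e+|M_\e|^2\big).
\]
Thus $r_\e^+/(1+|M_\e|^2/\e)\to0$ a.e. The denominator is bounded in $L^1(Q)$ by \eqref{incr}, so the claim follows from Markov's inequality.

\medskip

{\bf Step 2}. \emph{$r_\e^+$ tends to $0$ in $L^1(Q)$.}
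Remove the time increment by (H2), remove $D_\e$ by \eqref{lip}, and apply (H3) with $z=M_\e$. This gives
\[
Y(t+\e)-Y(t)\le C_\delta\,\e\big(1+|\oX(t+\e)|^2\big)+C|D_\e|+\ip p{M_\e}+\Lambda|M_\e|^2 .
\]
We may assume $q\le2$, so that $g=C_\delta+\Lambda+|R|+|P|$ belongs to $L^q(Q)$. Comparing with \eqref{rem},
\begin{equation}\label{bound}
r_\e^+\le g\Big(1+|\oX(t+\e)|^2+\frac{|M_\e|^2}\e\Big)+(C+|p|)\frac{|D_\e|}\e .
\end{equation}
Fix $\gamma>0$ and let $B_\e=\{r_\e>\gamma\}$. By H\"older's inequality, \eqref{mom} and \eqref{incr},
\[
\int_Qr_\e^+\,d\mu\le\gamma T+C\|g\|_{L^q(B_\e)}+C\big\|1+|p|\big\|_{L^2(B_\e)},
\]
with $C$ independent of $\e$. The last two terms tend to $0$, because $\mu(B_\e)\to0$ by Step 1. Since $\gamma$ is arbitrary, the claim follows.

\medskip

{\bf Step 3}. \emph{Integration.}
Since $p(t)$ and $P(t)$ are $\cF_t$-measurable, the martingale property and the It\^o isometry give, for a.e. $t$,
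\[
\E\ip{p(t)}{M_\e(t)}=0,\qquad
\E\ip{P(t)M_\e(t)}{M_\e(t)}=\E\int_t^{t+\e}\ip{P(t)\sigma(s)}{\sigma(s)}_{\HS}\,ds .
\]
(For the second identity, move $P(t)\mathbf 1_{\{|P(t)|\le n\}}$ inside the stochastic integral and let $n\to\infty$ by dominated convergence.) Now $|p|,|P|\in L^2(Q)$, while $D_\e/\e\to\beta$ in $L^2(Q;H)$ and $\sigma(\cdot+s)\to\sigma$ in $L^4(Q;\HS)$ as $s\downarrow0$. Therefore
\begin{equation}\label{right}
\frac1\e\int_Q\Big(\e R+\ip p{D_\e+M_\e}+\tfrac12\ip{PM_\e}{M_\e}\Big)d\mu\longrightarrow\int_QL\,d\mu .
\end{equation}
On the other hand, the continuity of $\E Y$ gives
\begin{equation}\label{left}
\frac1\e\int_Q\big(Y(t+\e)-Y(t)\big)d\mu=\frac1\e\int_\tau^{\tau+\e}\E Y\,dt-\frac1\e\int_0^\e\E Y\,dt\longrightarrow\E Y(\tau)-Y(0).
\end{equation}
Divide \eqref{rem} by $\e$ and integrate over $Q$. Then \eqref{right}, \eqref{left} and Step 2 give \eqref{goal}.
\end{proof}

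\section{A necessary and sufficient condition}\label{sec-exact}

For the necessity in Theorem \ref{exact} and for Corollary \ref{uncontrolled}, and only there, we use Bellman's principle in the form of \cite[Theorems 3.1 and 3.2]{CL2}. Under (S1)--(S2), for $0\le t<s\le T$ and $x\in H$,
\begin{equation}\label{dpp}
V(t,x)=\inf_{u\in\cU[t,T]}\E\Big(\int_t^sf\big(r,X(r;t,x,u),u(r)\big)dr+V\big(s,X(s;t,x,u)\big)\Big).
\end{equation}
Moreover, an optimal pair satisfies, for every $t\in[0,T]$,
\begin{equation}\label{bell}
V(t,\oX(t))=\E_t\Big(\int_t^Tf(r,\oX(r),\bar u(r))\,dr+h(\oX(T))\Big)\quad\text{a.s.}
\end{equation}
We keep the notation of Section \ref{sec-main}. Hypotheses (H2) and (H3) were used there only to obtain \eqref{bound}.

\begin{proof}[Proof of Theorem \ref{exact}]
If the pair is optimal, then \eqref{bell} and \eqref{mom} give
\[
\E_tY(t+\e)-Y(t)=-\E_t\int_t^{t+\e}f(r,\oX(r),\bar u(r))\,dr\le C\e(1+|\oX(t)|),
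\]
which is \eqref{dom}.

Conversely, assume \eqref{dom}. Let $\Gamma_n$ be the set of $(t,\omega)\in Q$ at which
\[
V(t+s,\oX(t)+z)-Y(t)-\ip{p(t)}z\le n(s+|z|^2)\qquad\text{for all } s\in(0,T-t],\ z\in H.
\]
By continuity it is enough to test a countable dense set of pairs $(s,z)$, so $\Gamma_n$ is progressively measurable. Every point at which \eqref{incl} holds lies in $\Gamma_n$ for large $n$. Indeed, \eqref{jet} covers small values of $s+|z|^2$, and \eqref{lip} covers the others. Hence $\mu(Q\setminus\Gamma_n)\to0$.

On $\Gamma_n$, remove $D_\e$ by \eqref{lip} and take $(s,z)=(\e,M_\e)$ to obtain
\[
Y(t+\e)-Y(t)\le C|D_\e|+\ip p{M_\e}+n(\e+|M_\e|^2).
\]
Thus \eqref{bound} holds on $\Gamma_n$ with $g=n+|R|+|P|\in L^2(Q)$, and Steps 1 and 2 show that $\int_{\Gamma_n}r_\e^+d\mu\to0$. The proof of \eqref{right} uses only the adaptedness and integrability of the triple, so it applies to $\mathbf 1_{\Gamma_n}(R,p,P)$. On $Q\setminus\Gamma_n$ we condition on $\cF_t$ and use \eqref{dom}. Together with \eqref{left}, this yields
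\[
\E Y(\tau)-Y(0)\le\int_{\Gamma_n}L\,d\mu+\int_{Q\setminus\Gamma_n}k\,d\mu .
\]
Letting $n\to\infty$ gives \eqref{goal}, and hence optimality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{uncontrolled}]
We verify \eqref{dom}. Fix $0\le t<t+\e\le T$. For $\cF_t$-measurable $\xi\in L^2(\Omega;H)$, let $Z(\cdot\,;\xi)$ be the mild solution of
\[
dZ=AZ\,ds+b(s,Z)\,dW,\qquad Z(t)=\xi .
\]
For any control $u$, put $\psi(s)=\E_t|X(s;t,\xi,u)-Z(s;\xi)|^2$. The two equations have the same diffusion coefficient, so (S1) and \eqref{mom} give
\[
\psi(s)\le C(s-t)^2(1+|\xi|^2)+C\int_t^s\psi(r)\,dr.
\]
By Gronwall's inequality and \eqref{lip}, uniformly in $u$,
\begin{equation}\label{cmp}
\E_t\big|V\big(t+\e,X(t+\e;t,\xi,u)\big)-V\big(t+\e,Z(t+\e;\xi)\big)\big|\le C\e(1+|\xi|).
\end{equation}
Put $\Phi(x)=\E V(t+\e,Z(t+\e;x))$. From \eqref{dpp}, \eqref{mom} and \eqref{cmp} with $\xi=x$, we get $\Phi(x)\le V(t,x)+C\e(1+|x|)$ for all $x\in H$. The Markov property of $Z$ (see \cite[Chapter 9]{DZ}) says that $\E_tV(t+\e,Z(t+\e;\xi))=\Phi(\xi)$. Taking $\xi=\oX(t)$ and $u=\bar u$ in \eqref{cmp}, we conclude that
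\[
\E_tY(t+\e)\le\Phi(\oX(t))+C\e(1+|\oX(t)|)\le Y(t)+C\e(1+|\oX(t)|).\qedhere
\]
\end{proof}

\section{Two counterexamples}\label{sec-ex}

In both examples $\widetilde H=\R$, $U=[0,1]$ and $\eta=0$. The data are Lipschitz and independent of $t$, so (S1)--(S2) hold, as do the corresponding assumptions of \cite{CL}.

\begin{example}[(H3) cannot be dropped]\label{ex-main}
Take either $H=\R$, $A=0$ and $e=1$, or $H=L^2(0,1)$, $A$ the Neumann Laplacian and $e\equiv1$. In each case $A$ is self-adjoint, $|e|=1$ and $Ae=0$. Let
\[
a=0,\qquad b(t,x,u)=ue,\qquad f=0,\qquad h(x)=|\ip xe| .
\]
Then $\ip{X(T;t,x,u)}e=\ip xe+\int_t^Tu\,dW$. By Jensen's inequality $\cJ(t,x;u)\ge|\ip xe|$, with equality for $u\equiv0$. Hence $V(t,x)=|\ip xe|$, and (H2) holds.

Choose $\bar u\equiv1$, so that $\oX(t)=W(t)e$ and $A\oX=0$. For a.e. $(t,\omega)$ we have $W(t)\ne0$, and then $V$ is linear in $x$ near $\oX(t)$. Therefore
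\[
(R(t),p(t),P(t))=\big(0,\ \sgn(W(t))\,e,\ 0\big)
\]
satisfies \eqref{incl}. The integrand in \eqref{ineq} vanishes identically, whichever sign is given to $f$. So (H1) holds, and yet
\[
\cJ(0,0;\bar u)=\E|W(T)|=\sqrt{2T/\pi}>0=V(0,0).
\]
This disproves \cite[Theorem 1.1]{CL}. Since $A$ generates an analytic semigroup, it also disproves \cite[Corollary 1.1]{CL}.

The mechanism is the classical one behind Tanaka's formula. The excess cost is the expected local time of $W$ at $0$. Local time grows only on a Lebesgue null set of times, which \eqref{incl} and \eqref{ineq} do not see.

In this example the smallest $\Lambda$ for which the inequality in (H3) holds is
\[
\Lambda(t)=\sup_{\zeta\ne0}\frac{|W(t)+\zeta|-|W(t)|-\zeta\sgn W(t)}{\zeta^2}=\frac1{2|W(t)|},
\]
the supremum being attained at $\zeta=-2W(t)$. Thus $\E\int_0^T\Lambda^q\,dt<\infty$ for every $q\in(0,1)$, and Theorem \ref{main} becomes false if such an exponent is allowed in (H3).
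\end{example}

\begin{example}[the sign of $f$]\label{ex-sign}
Let $H=\R$, let $A$, $a$, $b$ and $h$ vanish, and let $f(t,x,u)=u$. Then $V\equiv0$. For $\bar u\equiv1$ and $(R,p,P)=(0,0,0)$, conditions \eqref{incl}, (H2) and (H3) hold. With $-f$ in \eqref{G}, the left side of \eqref{ineq} would equal $-T<0$. But $\bar u$ has cost $T>0$ and is not optimal.
\end{example}

\end{document}
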